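\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,url}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\lmd}{\lambda}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Completely positive binary tensors via the spectral theorem]
{Completely Positive Binary Tensors\\ via the Spectral Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fan, Nie and Zhou proved that two linear matrix inequalities describe
the completely positive binary tensors, that the cp-rank is the rank of
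a Hankel matrix, and that the cp-rank decomposition is unique except in
one explicitly described situation of even order. This paper gives a
short, self-contained proof of their theorem. For each parity of the
order, we write down one symmetric matrix whose eigenvalues and
eigenvectors give a cp-rank decomposition. The same formulas serve for
singular and nonsingular Hankel matrices. No theorem on moment problems,
nonnegative polynomials or extensions of operators is used.
\end{abstract}

\maketitle

\section{Introduction}

Write $\mathrm{S}^d(\re^n)$ for the space of real symmetric tensors
$\mA=(\mA_{i_1\ldots i_d})$ of order $d\ge1$ and dimension $n$, and
$\re^n_+$ for the cone of vectors with nonnegative entries. The $d$th
tensor power $v^{\otimes d}$ of $v\in\re^n$ has the entries
$v_{i_1}\cdots v_{i_d}$. A tensor $\mA$ is {\it completely positive}
(CP) when it can be written as
\begin{equation}\label{cpd}
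\mA=(v_1)^{\otimes d}+\cdots+(v_m)^{\otimes d},
\qquad v_1,\ldots,v_m\in\re^n_+ .
\end{equation}
The least possible $m$ is its {\it cp-rank}, and an expression
\eqref{cpd} of that length is a {\it cp-rank decomposition}.
Decompositions that differ only in the order of their terms are
identified. For background on CP matrices and tensors, see
\cite{BSM,FZ,QXX}. Recognizing them is NP-hard already for $d=2$
\cite{DG}.

This paper concerns {\it binary} tensors, that is, $n=2$. For these,
Fan, Nie and Zhou \cite[Proposition~2.4, Theorems~3.2 and~3.4]{FNZ}
obtained a complete picture. Complete positivity amounts to the positive
semidefiniteness of two Hankel matrices, and the cp-rank is the rank of
a Hankel matrix $H_1$. The cp-rank decomposition is unique if $d$ is odd
or $H_1$ is singular. In the remaining case, it is unique exactly when
two explicit numbers $l$ and $u$ are equal. Their proof passes to the
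truncated moment problem on $[0,1]$. It quotes the solution of that
problem, together with several results from the theory of singular
Hankel matrices and recursively generated sequences of Curto and
Fialkow \cite{CF}.

There are two other standard approaches to this moment problem. The
first combines convex duality with the Markov--Luk\'acs description of
nonnegative polynomials, and then counts atoms by a separate argument
\cite{KS,KN,Sch}. Yu \cite{Yu} used duality to obtain an equivalent pair
of matrix inequalities for the separability of mixtures of Dicke states.
The second approach regards $H_1$ as the Gram matrix of vectors
$w_0,\ldots,w_s$ and extends the shift $w_i\mapsto w_{i+1}$ to a
self-adjoint operator with spectrum in the interval. It is the one
closest to ours. Zagorodnyuk \cite{Zag} obtains the extension from
Krein's theorem on Hermitian contractions \cite{Kre}. Adamyan and
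Tkachenko \cite{AT} separate the singular from the nonsingular case and
describe the extensions by block matrices. Chao and Vandenberghe
\cite[Theorem~1 and \S2.3]{CV} prove a decomposition theorem for matrix
pencils that covers existence, with $\rank H_1$ terms, for even $d$. It
rests on a factorization lemma for complex matrices, based on singular
value and Schur decompositions. For the related problem on the whole
line, the recent proof of Qiu and Sinclair \cite[\S6]{QS} treats
positive definite matrices first and then passes to a limit.

We keep the Gram vectors of the second approach, but replace the
extension theory by a formula. For each parity we write down a symmetric
matrix $C$, and verify in a few lines that it shifts the $w_i$. The two
matrix inequalities place its eigenvalues in $[0,1]$ through an explicit
identity. Since $C$ has size $\rank H_1$, one use of the spectral
theorem gives complete positivity and the cp-rank together. Uniqueness
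then comes from the Vandermonde determinant.

The formulas for $C$ have a history. The one for odd order is a version,
valid also for singular $H_1$, of the matrix whose eigenvalues are the
nodes of Gaussian quadrature \cite{GW}. The one for even order is the
matrix form of the Krein--von Neumann extension \cite{Kre,TS}, known in
linear algebra as a positive semidefinite solution of $CU=V$ \cite{KM}.
Our contribution is the short and complete derivation of the theorem of
\cite{FNZ} from these two formulas. All references are for attribution
only.

Section~\ref{sc:pre} fixes notation and translates tensors into
sequences. Section~\ref{sc:cp} proves the theorem, as
Theorem~\ref{thm:odd} for odd order and Theorem~\ref{thm:even} for even
order. Section~\ref{sc:more}, which is not needed for that proof,
recovers the auxiliary assertions of \cite{FNZ} and restates the
condition $l=u$. Section~\ref{sc:ex} works out two examples, and
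Section~\ref{sc:con} concludes.

\section{Preliminaries}\label{sc:pre}

We write $M\succeq0$ when $M$ is real, symmetric and positive
semidefinite. In that case $x^TMx=0$ implies $Mx=0$. The Moore--Penrose
inverse of a matrix $M$ is $M^\dagger$, so $M^\dagger M$ is the
orthogonal projector onto $(\ker M)^\perp$. Throughout,
$s=\lfloor d/2\rfloor$.

\subsection{Sequences and Hankel matrices}

For $t\in\re$, put $[t]_d=(1,t,\ldots,t^d)^T$. A {\it representation} of
$y=(y_0,\ldots,y_d)\in\re^{d+1}$ is an expression
\begin{equation}\label{rep}
y=\lmd_1[t_1]_d+\cdots+\lmd_m[t_m]_d
\end{equation}
with distinct real {\it nodes} $t_k$ and positive {\it weights}
$\lmd_k$, the order of terms being ignored. In other words, it is an
$m$-atomic measure with moments $y_0,\ldots,y_d$. It is a representation
{\it on $[0,1]$} if all nodes lie in that interval. With the numbering
of \cite{FNZ}, define
\begin{align*}
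H_1(y)&=(y_{i+j})_{i,j=0}^{s},\\
H_2(y)&=(y_{i+j+1}-y_{i+j+2})_{i,j=0}^{s-1} &&\text{if } d=2s,\\
H_3(y)&=(y_{i+j+1})_{i,j=0}^{s},\quad H_4(y)=H_1(y)-H_3(y)
&&\text{if } d=2s+1.
\end{align*}
We omit the argument $y$ when it is clear.

\begin{lemma}\label{lm:basic}
Let $y\in\re^{d+1}$ and $r=\rank H_1$.
\begin{itemize}
\item[(i)] Every representation of $y$ has at least $r$ nodes. If there
is one on $[0,1]$, then those of $H_1,\ldots,H_4$ that are defined are
positive semidefinite.

\item[(ii)] Two representations of $y$ that together use at most $d+1$
nodes are equal.

\item[(iii)] Let $C$ be a symmetric $r\times r$ matrix with eigenvalues
$t_1,\ldots,t_r$ and corresponding orthonormal eigenvectors
$q_1,\ldots,q_r$. If $w\in\re^r$ satisfies $y_i=w^TC^iw$ for
$0\le i\le d$, then $y=\sum_{k=1}^r(q_k^Tw)^2\,[t_k]_d$ is a
representation with $r$ nodes.
\end{itemize}
\end{lemma}

\begin{proof}
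(i) Both claims follow on substituting \eqref{rep} into the definitions:
\begin{equation}\label{Hsum}
\begin{aligned}
H_1&=\sum_k\lmd_k[t_k]_s[t_k]_s^T, &
H_2&=\sum_k\lmd_kt_k(1-t_k)[t_k]_{s-1}[t_k]_{s-1}^T,\\
H_3&=\sum_k\lmd_kt_k[t_k]_s[t_k]_s^T, &
H_4&=\sum_k\lmd_k(1-t_k)[t_k]_s[t_k]_s^T.
\end{aligned}
\end{equation}

(ii) By the Vandermonde determinant, the vectors $[t]_d$ at $d+1$ or
fewer distinct points are linearly independent.

(iii) The equality follows from $C^i=\sum_kt_k^iq_kq_k^T$. A zero weight
or a repeated node would leave a representation with fewer than $r$
nodes, contrary to (i).
\end{proof}

\subsection{Sequences and binary tensors}

We use the same coordinates as \cite{FNZ}. For
$\mA\in\mathrm{S}^d(\re^2)$, let $a_i$ be the common value of the
entries having exactly $i$ indices equal to $2$. The {\it sequence of}
$\mA$ is the vector $y$ given by
\begin{equation}\label{ydef}
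y_i=\sum_{j=0}^{d-i}\binom{d-i}{j}a_{i+j}\qquad(0\le i\le d).
\end{equation}

\begin{lemma}\label{lm:dict}
The map $\mA\mapsto y$ is a linear bijection from $\mathrm{S}^d(\re^2)$
onto $\re^{d+1}$. A nonzero $\mA$ is CP exactly when $y$ has a
representation on $[0,1]$. Its cp-rank decompositions correspond
bijectively to the representations on $[0,1]$ with the fewest nodes,
through $v_k=\lmd_k^{1/d}(1-t_k,\,t_k)$.
\end{lemma}

\begin{proof}
The system \eqref{ydef} is triangular with unit diagonal, so the map is
bijective. The tensor $(1-t,\,t)^{\otimes d}$ has $a_i=(1-t)^{d-i}t^i$,
so its sequence is $[t]_d$ by the binomial theorem. Each nonzero
$v\in\re^2_+$ equals $\lmd^{1/d}(1-t,\,t)$ for exactly one pair
$\lmd>0$, $t\in[0,1]$. Finally, a shortest decomposition contains
neither a zero vector nor two vectors with the same $t$, since these
could be dropped or merged.
\end{proof}

\section{cp-decompositions from one symmetric matrix}\label{sc:cp}

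From now on, $\mA\in\mathrm{S}^d(\re^2)$ is nonzero, $y$ is its
sequence, and $r=\rank H_1$. When $H_1\succeq0$, we can factor
\begin{equation}\label{gram}
H_1=W^TW,\qquad W=\bbm w_0&\cdots&w_s\ebm\in\re^{r\times(s+1)}.
\end{equation}
The columns $w_i$ span $\re^r$ and satisfy $w_i^Tw_j=y_{i+j}$. We look
for a symmetric matrix $C$ with eigenvalues in $[0,1]$ such that
\begin{equation}\label{shift}
Cw_i=w_{i+1}\qquad(0\le i<s).
\end{equation}

\subsection{The case of odd order}

Let $d=2s+1$. If $H_3\succeq0$ and $H_4\succeq0$, then their sum $H_1$
is positive semidefinite, and it is nonzero because $y\ne0$.

\begin{alg}\label{alg:odd}
The input is the sequence $y$ of a tensor $\mA$ of order $2s+1$.
\begin{itemize}
\item[Step~0] Unless $H_3\succeq0$ and $H_4\succeq0$, report that $\mA$
is not CP and stop.

\item[Step~1] Factor $H_1$ as in \eqref{gram}, choose $X$ with $WX=I_r$,
and set
\[
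C=X^TH_3X .
\]

\item[Step~2] Find the eigenvalues $t_k$ and orthonormal eigenvectors
$q_k$ of $C$. Return
\begin{equation}\label{out}
v_k=|q_k^Tw_0|^{2/d}\,(1-t_k,\,t_k)\qquad(1\le k\le r).
\end{equation}
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:odd}
Let $d=2s+1$.
\begin{itemize}
\item[(i)] The tensor $\mA$ is CP if and only if $H_3\succeq0$ and
$H_4\succeq0$. In that case its cp-rank is $r$, and
Algorithm~\ref{alg:odd} returns a cp-rank decomposition.

\item[(ii)] If $\mA$ is CP, then $y$ has only one representation with
$r$ real nodes. In particular, the cp-rank decomposition is unique.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Lemmas~\ref{lm:basic}(i) and~\ref{lm:dict} show that the
inequalities are necessary and that the cp-rank is at least $r$.
Now assume the inequalities. Since $X^TH_1X=I_r$,
\[
C=X^TH_3X\succeq0,\qquad I_r-C=X^TH_4X\succeq0,
\]
so the eigenvalues of $C$ lie in $[0,1]$. From $W^TW=H_3+H_4$ we get
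$\ker W\subseteq\ker H_3$. As $W(I-XW)=0$, this gives $H_3XW=H_3$, and
hence $W^TCW=H_3$. That is,
\[
w_j^TCw_i=y_{i+j+1}\qquad(0\le i,j\le s).
\]
For $i<s$ the right side is $w_j^Tw_{i+1}$. The $w_j$ span $\re^r$, so
\eqref{shift} holds and $w_i=C^iw_0$. The equations $y_{i+j}=w_i^Tw_j$
and $y_{2s+1}=w_s^TCw_s$ now say that $y_i=w_0^TC^iw_0$ for
$0\le i\le d$. By Lemmas~\ref{lm:basic}(iii) and~\ref{lm:dict}, the $r$
nonnegative vectors \eqref{out} decompose $\mA$.

(ii) Two such representations together use at most $2r\le2s+2=d+1$
nodes, so Lemma~\ref{lm:basic}(ii) applies.
\end{proof}

\subsection{The case of even order}

Let $d=2s$. Only the formula for $C$ changes.

\begin{alg}\label{alg:even}
The input is the sequence $y$ of a tensor $\mA$ of order $2s$.
\begin{itemize}
\item[Step~0] Unless $H_1\succeq0$ and $H_2\succeq0$, report that $\mA$
is not CP and stop.

\item[Step~1] Factor $H_1$ as in \eqref{gram}. With
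$V=\bbm w_1&\cdots&w_s\ebm$ and $K=(y_{i+j+1})_{i,j=0}^{s-1}$, set
\[
C=VK^\dagger V^T .
\]

\item[Step~2] Diagonalize $C$ and return the vectors \eqref{out}.
\end{itemize}
\end{alg}

To describe uniqueness, let $\tilde y(\tau)=(y_0,\ldots,y_{2s},\tau)$.
Following \cite{FNZ}, for a CP tensor put
\[
l=\min\{\tau: H_3(\tilde y(\tau))\succeq0\},\qquad
u=\max\{\tau: H_4(\tilde y(\tau))\succeq0\}.
\]
By Lemma~\ref{lm:basic}(i), both sets contain the {\it next moment}
$\sum_k\lmd_kt_k^{2s+1}$ of any representation of $y$ on $[0,1]$. The
variable $\tau$ occurs only in the last diagonal entries, which are
$\tau$ and $y_{2s}-\tau$ respectively. Hence the sets are closed
half-lines $[l,\infty)$ and $(-\infty,u]$, with $l\le u$.

\begin{theorem}\label{thm:even}
Let $d=2s$.
\begin{itemize}
\item[(i)] The tensor $\mA$ is CP if and only if $H_1\succeq0$ and
$H_2\succeq0$. In that case its cp-rank is $r$, and
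Algorithm~\ref{alg:even} returns a cp-rank decomposition.

\item[(ii)] If $\mA$ is CP and $r\le s$, the cp-rank decomposition is
unique.

\item[(iii)] If $\mA$ is CP, the next moment maps its cp-rank
decompositions bijectively onto $[l,u]$. In particular, for $r=s+1$
uniqueness holds exactly when $l=u$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) As before, the inequalities are necessary and the cp-rank is at
least $r$. Assume the inequalities and let
$U=\bbm w_0&\cdots&w_{s-1}\ebm$. From $w_i^Tw_j=y_{i+j}$ we read off
\[
K=V^TU,\qquad K=H_2+V^TV .
\]
The second equation gives $\ker K\subseteq\ker V$. So $X=VK^\dagger$
satisfies $XK=V$, and $C=XV^T=XKX^T$ is symmetric. Moreover,
\[
CU=XV^TU=XK=V,\qquad
C-C^2=X(K-V^TV)X^T=XH_2X^T\succeq0 .
\]
The first identity is \eqref{shift}, whence $w_i=C^iw_0$ and
$y_{i+j}=w_0^TC^{i+j}w_0$ for $0\le i,j\le s$. The second shows that the
eigenvalues of $C$ lie in $[0,1]$. By Lemmas~\ref{lm:basic}(iii)
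and~\ref{lm:dict}, the $r$ nonnegative vectors \eqref{out} decompose
$\mA$.

(ii) Here $2r\le d$, so Lemma~\ref{lm:basic}(ii) applies.

(iii) As in \cite{FNZ}, we pass to odd order. An $r$-node representation
of $y$ on $[0,1]$ with next moment $\tau$ is the same thing as an
$r$-node representation of $\tilde y(\tau)$ on $[0,1]$. The matrix
$H_1(\tilde y(\tau))=H_1(y)$ has rank $r$. By Theorem~\ref{thm:odd},
there is therefore exactly one such representation if $l\le\tau\le u$,
and none otherwise.
\end{proof}

\section{Further properties of the decompositions}\label{sc:more}

Theorems~3.2 and~3.4 of \cite{FNZ} also justify the algorithms of that
paper, which find the nodes from a linear recurrence, and they record a
uniqueness statement for general measures. These assertions follow
quickly once a representation is known to exist.

\begin{pro}\label{pro:rec}
Let $\mA$ be CP, and let \eqref{rep} be a representation on $[0,1]$ with
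$m=r$.
\begin{itemize}
\item[(i)] If $d$ is odd or $r\le s$, the system
\begin{equation}\label{rec}
g_0y_i+g_1y_{i+1}+\cdots+g_{r-1}y_{i+r-1}=y_{i+r}\qquad(0\le i\le d-r)
\end{equation}
has exactly one solution. The roots of
$g(t)=g_0+\cdots+g_{r-1}t^{r-1}-t^r$ are $t_1,\ldots,t_r$, and
\eqref{rep} then determines the weights.

\item[(ii)] If $r\le s$, then $\sum_k\lmd_k\delta_{t_k}$ is the only
positive Borel measure on $\re$ with moments $y_0,\ldots,y_d$.

\item[(iii)] If $d=2s$, then $l=z^TK^\dagger z$ and
$u=y_{2s}-p^TN^\dagger p$, where, for $0\le i,j<s$,
\[
z_i=y_{s+i+1},\qquad p_i=y_{s+i}-y_{s+i+1},\qquad
N_{ij}=y_{i+j}-y_{i+j+1}.
\]
\end{itemize}
\end{pro}

\begin{proof}
(i) The system says that $\sum_k\lmd_kg(t_k)[t_k]_{d-r}=0$. Since
$r\le d-r+1$, the vectors $[t_k]_{d-r}$ are independent. So \eqref{rec}
holds exactly when $g(t)=-\prod_k(t-t_k)$. The weights are determined
because the $[t_k]_d$ are independent.

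(ii) For this $g$ we have $\deg g^2\le d$. Any measure $\mu$ with the
given moments thus satisfies
$\int g^2\,\mathrm{d}\mu=\sum_k\lmd_kg(t_k)^2=0$. It is therefore
carried by the $t_k$, and its masses are determined as in (i).

(iii) If $\bigl[\begin{smallmatrix}M&b\\ b^T&\gamma\end{smallmatrix}\bigr]
\succeq0$ for some $\gamma$, then $M\succeq0$ and $b\perp\ker M$. For
every $\gamma$, the matrix is then congruent to
$\diag(M,\gamma-b^TM^\dagger b)$. Apply this to $H_3(\tilde y(\tau))$
and $H_4(\tilde y(\tau))$.
\end{proof}

When $d=2s$ and $r=s+1$, Algorithm~3.3 of \cite{FNZ} solves \eqref{rec}
for $\tilde y(l)$ in place of $y$. By Theorem~\ref{thm:odd},
$\tilde y(l)$ is the sequence of a CP tensor of odd order and cp-rank
$r$, so item (i) covers this case too.

Uniqueness can also be decided without computing $l$ and $u$. The next
statement is the tensor form of the classical distinction between
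boundary and interior points of the moment cone \cite{KS,KN}.

\begin{pro}\label{pro:H2}
Let $\mA$ be CP, with $d=2s$ and $r=s+1$. Its cp-rank decomposition is
unique if and only if $H_2$ is singular.
\end{pro}

\begin{proof}
Take any representation on $[0,1]$ with $s+1$ nodes. By \eqref{Hsum} and
the Vandermonde determinant, $H_2$ is singular exactly when fewer than
$s$ nodes lie in $(0,1)$, that is, when both $0$ and $1$ are nodes. If
$H_2$ is singular, two such representations together use at most $2s$
nodes, so they are equal.

Conversely, the matrix $C=VK^\dagger V^T$ has size $s+1$ and rank at
most $s$, so some cp-rank decomposition has the node $0$. Exchanging the
two coordinates of $\re^2$ preserves the cp-rank and replaces each node
$t$ by $1-t$. Hence some cp-rank decomposition of $\mA$ has the node
$1$. If there is only one, it has both nodes, and $H_2$ is singular.
\end{proof}

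\section{Examples}\label{sc:ex}

We run Algorithm~\ref{alg:even} by hand, once with $H_1$ singular and
once with $H_1$ nonsingular.

\begin{example}
Example~5.1 of \cite{FNZ} has $d=4$, $a=(13,5,2,1,1)$ and
$y=(50,15,5,2,1)$. Here $r=2$, and we may take
\[
W=\bbm5&1&0\\5&2&1\ebm,\qquad K=\bbm15&5\\5&2\ebm,\qquad
C=\frac15\bbm2&-1\\-1&3\ebm .
\]
The nodes are $(5\pm\sqrt5)/10$, with weights $25\mp10\sqrt5$. This is
the exact form of the decomposition computed numerically there. It is
unique because $r\le s$.
\end{example}

\begin{example}
Let $d=2$ and $a=(2,1,1)$, so that $y=(5,2,1)$ and $r=2$. With
$w_0=(1,2)^T$ and $w_1=(0,1)^T$, we get $K=2$ and $C=\diag(0,1/2)$.
Hence $\mA=(1,0)^{\otimes2}+(1,1)^{\otimes2}$. Since $H_2=1$ is
nonsingular, there are other cp-rank decompositions. They are
parametrized by $[l,u]=[1/2,\,2/3]$.
\end{example}

\section{Conclusion}\label{sc:con}

A cp-rank decomposition of a CP binary tensor can be read from the
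spectral decomposition of $X^TH_3X$ when the order is odd, and of
$VK^\dagger V^T$ when it is even. Checking this proves the
characterization and the rank formula of Fan, Nie and Zhou in one step,
and their uniqueness statements follow by counting nodes. The argument
depends on there being a single shift. In dimension $n\ge3$ one would
need $n-1$ commuting symmetric matrices, and the formulas above do not
ensure commutativity.

\begin{thebibliography}{99}

\bibitem{AT} {\sc V.~Adamyan and I.~M.~Tkachenko},
{\em Canonical solutions of the local moment problem},
Preprint, 2013. \url{arXiv:1311.0501}

\bibitem{BSM} {\sc A.~Berman and N.~Shaked-Monderer},
{\em Completely Positive Matrices}, World Scientific, 2003.

\bibitem{CV} {\sc H.-H.~Chao and L.~Vandenberghe},
{\em Semidefinite representations of gauge functions for structured
low-rank matrix decomposition},
SIAM Journal on Optimization, 27 (2017), pp.~1362--1389.
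Numbering as in \url{arXiv:1604.02500}

\bibitem{CF} {\sc R.~Curto and L.~Fialkow},
{\em Recursiveness, positivity, and truncated moment problems},
Houston Journal of Mathematics, 17 (1991), pp.~603--635.

\bibitem{DG} {\sc P.~J.~C.~Dickinson and L.~Gijben},
{\em On the computational complexity of membership problems for the
completely positive cone and its dual},
Computational Optimization and Applications, 57 (2014), pp.~403--415.

\bibitem{FNZ} {\sc J.~Fan, J.~Nie and A.~Zhou},
{\em Completely positive binary tensors},
Mathematics of Operations Research, 44 (2019), pp.~1087--1100.
Numbering as in \url{arXiv:1808.02211}

\bibitem{FZ} {\sc J.~Fan and A.~Zhou},
{\em A semidefinite algorithm for completely positive tensor
decomposition},
Computational Optimization and Applications, 66 (2017), pp.~267--283.

\bibitem{GW} {\sc G.~H.~Golub and J.~H.~Welsch},
{\em Calculation of Gauss quadrature rules},
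Mathematics of Computation, 23 (1969), pp.~221--230.

\bibitem{KS} {\sc S.~Karlin and L.~S.~Shapley},
{\em Geometry of moment spaces},
Memoirs of the American Mathematical Society, 12, 1953.

\bibitem{KM} {\sc C.~G.~Khatri and S.~K.~Mitra},
{\em Hermitian and nonnegative definite solutions of linear matrix
equations},
SIAM Journal on Applied Mathematics, 31 (1976), pp.~579--585.

\bibitem{Kre} {\sc M.~G.~Krein},
{\em The theory of self-adjoint extensions of semi-bounded Hermitian
transformations and its applications. I},
Matematicheskii Sbornik, 20(62) (1947), pp.~431--495.

\bibitem{KN} {\sc M.~G.~Krein and A.~A.~Nudelman},
{\em The Markov Moment Problem and Extremal Problems},
Translations of Mathematical Monographs, 50,
American Mathematical Society, 1977.

\bibitem{QXX} {\sc L.~Qi, C.~Xu and Y.~Xu},
{\em Nonnegative tensor factorization, completely positive tensors, and
a hierarchical elimination algorithm},
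SIAM Journal on Matrix Analysis and Applications, 35 (2014),
pp.~1227--1241.

\bibitem{QS} {\sc S.~Qiu and T.~Sinclair},
{\em The operator systems of Hankel matrices and complex polynomials},
Preprint, 2026. \url{arXiv:2609.12087}

\bibitem{Sch} {\sc K.~Schm\"udgen},
{\em The Moment Problem},
Graduate Texts in Mathematics, 277, Springer, 2017.

\bibitem{TS} {\sc Z.~Tarcsay and Z.~Sebesty\'en},
{\em Reduction of positive self-adjoint extensions},
Opuscula Mathematica, 44 (2024), pp.~425--438.

\bibitem{Yu} {\sc N.~Yu},
{\em Separability of bosonic systems},
Preprint, 2015. \url{arXiv:1501.02957}

\bibitem{Zag} {\sc S.~M.~Zagorodnyuk},
{\em Truncated matricial moment problems on a finite interval: the
operator approach},
Preprint, 2009. \url{arXiv:0910.3882}

\end{thebibliography}

\end{document}
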